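# A Generic Identification Criterion for Nonparametric Feedback Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In an acyclic causal model with independent noise, the graph and the observational distribution determine every causal effect. For models with feedback, known identification results inside a loop require a functional form, exogenous instruments or experiments. This paper settles the generic version of the question for smooth contractive systems of real variables, with no restriction on how each variable's independent noise enters its mechanism. Call a vertex together with its parents a *family*. We prove that a directed graph is generically identifiable if and only if no two vertices have the same family and no feedback component has a family that contains all its other families. "Generically" means off the solutions of one polynomial differential equation, and uniqueness holds against all models in the class. The criterion is met by every graph without two-cycles, so neither instruments nor experiments are needed there. If the graph meets the criterion and is strongly connected, a generic observational distribution also determines the graph, including the direction of every edge.

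## 1 Introduction

A structural causal model assigns to each variable an equation $X_v=f_v(X_{\mathrm{pa}(v)},U_v)$. If the graph is acyclic and the noise variables are independent, the conditional law of $X_v$ given its parents is also its law when the parents are set by intervention (Pearl, 2009). Feedback destroys this equality, because the parents of $X_v$ then respond to $U_v$. We study the resulting identification problem: *for which cyclic graphs does the equilibrium distribution determine the causal effects, when no functional form is assumed?*

The closest general result is due to Forré and Mooij (2019), who extend the do-calculus and the ID algorithm to cyclic models; see also Spirtes (1995) and Bongers et al. (2021). Their algorithm treats a strongly connected component as a confounded block. It fails for the effect of one vertex on another vertex of the same component, even on a directed triangle.

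More is known for special mechanisms. Linear Gaussian models on cyclic graphs are never globally identifiable (Drton et al., 2011), which has led to the study of generic identifiability (Foygel et al., 2012; Améndola et al., 2020). Linear non-Gaussian models are treated by Lacerda et al. (2008), Tramontano et al. (2024) and arXiv:2612.18781. Mooij et al. (2011) prove generic identifiability for two variables with additive Gaussian noise. Methods for larger nonlinear contractive systems learn from interventional data (Sethuraman et al., 2023; Turkoglu et al., 2026).

Econometrics studies the same question for simultaneous equations. Benkard and Berry (2006) showed that the early nonparametric theorems of Brown (1983) and Roehrig (1988) rest on an incorrect lemma. The positive results of Chernozhukov and Hansen (2005), Matzkin (2008) and Berry and Haile (2018) permit dependent noise, but they need exogenous instruments together with completeness, rank or index conditions. To our knowledge, no graphical criterion was known for generic nonparametric identification inside a loop.

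We give such a criterion for smooth contractive models with independent noise.

- **A complete criterion.** A graph is generically identifiable exactly when it avoids two configurations, twins and dominant vertices (Theorem 6.3). Both require a two-cycle.
- **Global uniqueness.** Only the true model has to be generic. Its competitors may be degenerate, may be far from it, and may have noise of any dimension (Theorem 5.4).
- **Recovery of the graph.** A strongly connected graph that meets the criterion is the unique sparsest graph able to produce its generic distributions, where sparsity compares in-degrees lexicographically (Corollary 7.1).
- **Typical models.** Under the criterion, almost every member of a finite-dimensional perturbation of any model is identified. So is almost every sufficiently wide contractive neural model (Proposition 3.6 and Corollary 7.2).

Section 2 outlines the argument and Section 3 defines the model. Sections 4 and 5 prove identification, and Section 6 proves the converse. Sections 7–9 contain extensions, limitations and examples. Appendix A contains the proofs.

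## 2 Background and Motivation

Three observations drive the argument.

**Linearity principle.** Split the system into one mechanism and the context around it. The equilibrium density is a vector field, determined by the context, applied to the distribution function of that mechanism. Two models with the same density therefore satisfy a family of first-order equations $ZF=Z'F'$. Feedback makes the direction of $Z$ vary with the context, so the family is overdetermined.

**Counting principle.** Eliminating $F'$ from two of these equations gives a linear differential equation for $F$. Its coefficients are built from functions of fewer variables than $F$. Such functions have too few Taylor coefficients to constrain a generic $F$, so the equation must be trivial. This kind of counting goes back to Hilbert (1902) and Ostrowski (1920). The elimination uses common multiples of noncommuting operators, as in Ore (1931).

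**Contraction principle.** Counting shows only that $F$ and $F'$ are affinely related along certain curves. Contraction forces both functions to run from $0$ to $1$ along each such curve, which makes them equal.

## 3 Preliminaries

This section defines the model class, computes its densities and makes genericity precise.

**Notation.** $G$ is a directed graph without self-loops on a set $V$ of $n$ vertices. The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A *feedback component* is a strongly connected component with at least two vertices. We write $\partial_k=\partial/\partial x_k$, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. Smooth means $C^\infty$.

### 3.1 Contractive models

**Definition 3.1 (Model).** A *model on $G$* consists of independent random elements $U_v$, with values in arbitrary measurable spaces, and measurable real functions $f_v(x_{\mathrm{pa}(v)},u_v)$ such that:

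1. for some $\kappa<1$ and all $v,z,z',u$, we have $|f_v(z,u)-f_v(z',u)|\le\kappa\|z-z'\|_\infty$;
2. each function $F_v(x_v,x_{\mathrm{pa}(v)})=\mathbb P\big(f_v(x_{\mathrm{pa}(v)},U_v)\le x_v\big)$ is smooth, with $\partial_vF_v>0$.

We always enlarge $\kappa$ so that $\kappa\ge1/2$, and so that it serves for both models when two are compared.

**Lemma 3.2 (Admissible distribution functions).** In every model,

$$F_v(t,z)\le F_v\big(t+\kappa\|z-z'\|_\infty,\,z'\big),\tag{1}$$

$$\sum_{k\in\mathrm{pa}(v)}|\partial_kF_v|\le\kappa\,\partial_vF_v.\tag{2}$$

Conversely, let each $F_v(x_{\mathrm{fa}(v)})$ be smooth, with $\partial_vF_v>0$ and with limits $0$ and $1$ as $x_v\to-\infty$ and $x_v\to+\infty$. If (2) holds for some $\kappa<1$, then these functions come from a model.

### 3.2 Equilibrium densities

Fix $A\subseteq V$ and set the remaining variables to $x_{V\setminus A}$. By Banach's theorem, the equations of $A$ have a unique solution $X_A$.

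**Lemma 3.3 (Determinant formula).** Under $\mathrm{do}(x_{V\setminus A})$, the vector $X_A$ has the positive density

$$q_A(x)=\det\big(\partial_kF_v(x)\big)_{v,k\in A}.$$

The observational density $p=q_V$ is the product of $q_A$ over the strongly connected components $A$. Each of these factors is determined by $p$ and $G$.

For invertible scalar noise this is the usual change of variables (Spirtes, 1995; Mooij et al., 2011). The lemma shows that the formula persists for arbitrary noise. Thus $F=(F_v)_{v\in V}$ determines every interventional law. Conversely, each $F_v$ is itself an interventional distribution function.

### 3.3 Generic identifiability

**Definition 3.4 (Identified model).** A model on $G$ is *identified* if every model on $G$ with the same observational density has the same $F$, and hence the same interventional laws.

For a smooth function $h$, the *jet* $j^rh(x)$ is the vector of its partial derivatives of orders $0,\dots,r$ at $x$. A *certificate* is a nonzero real polynomial $\Delta$ in finitely many of the symbols $\partial^\alpha F_v$, where $v\in V$ and $\alpha\in\mathbb N^{\mathrm{fa}(v)}$. Evaluating it on a model gives a smooth function $\Delta[F]$ on $\mathbb R^V$. The model *passes* $\Delta$ if $\Delta[F]\ne0$ on a dense set. If $F$ is real analytic, nonvanishing at one point is enough.

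**Definition 3.5 (Generic identifiability).** The graph $G$ is *generically identifiable* if there is a certificate such that every model on $G$ passing it is identified.

This is the usual parametric definition, with Taylor coefficients in place of parameters. The models that it excludes are negligible in the manner of Hunt et al. (1992).

**Proposition 3.6 (Almost every perturbation passes).** For every model $F$ and every certificate $\Delta$, there are finitely many smooth perturbations $h_1,\dots,h_N$ such that $F+\sum_j\theta_jh_j$ comes from a model for all small $\theta\in\mathbb R^N$ and passes $\Delta$ for Lebesgue-almost all of them.

## 4 Thin Equations and Local Rigidity

Section 3 turned identification into a question about determinants of smooth functions. This section proves the two analytic facts needed to answer it. Neither involves a graph.

**Definition 4.1 (Thin function).** A function on $\mathbb R^d$ is *$B$-thin* if it is a real polynomial of degree at most $B$ in at most $B$ smooth functions, each of which is independent of at least one coordinate.

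Different functions may omit different coordinates. Sums, products and partial derivatives of thin functions are thin, with a bound that depends only on the original bounds and on $d$.

**Lemma 4.2 (Generic functions solve no thin equation).** For all $d$ and $B$ there are an integer $r$ and a nonzero polynomial $\Gamma_{d,B}$ with the following property. Let $h$ be smooth, with $\Gamma_{d,B}(j^rh)\ne0$ on a dense subset of $\mathbb R^d$. Suppose that

$$\sum_{|\alpha|\le B}c_\alpha\,\partial^\alpha h=c$$

on an open set $O$, where $c$ and all $c_\alpha$ are $B$-thin. Then every $c_\alpha$ vanishes on $O$.

The polynomial does not depend on the coefficients. They may therefore involve an unknown competing model.

**Lemma 4.3 (Two directions force proportionality).** For all $d$ and $B$ there is $B^*\ge B$ with the following property. Let $h,h'$ be smooth, with $\Gamma_{d,B^*}(j^rh)\neq0$ on a dense set. Let $Z_1,Z_2,Z_1',Z_2'$ be vector fields with $B$-thin coefficients such that

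$$Z_1h=Z_1'h',\qquad Z_2h=Z_2'h'.$$

Suppose that $Z_1,Z_2$ are linearly independent at some point of an open set $O$. Then on a nonempty open subset of $O$ there is a smooth function $\mu$ with

$$Z_i'=\mu Z_i,\qquad Z_i\mu=0\qquad(i=1,2).$$

## 5 Identification inside a Feedback Component

We now apply Section 4 to the rows of the determinant. We first describe the vector field that a context applies to a mechanism, then show that its direction varies, and finally recover the mechanisms one at a time.

**Definition 5.1 (Twins and dominant vertices).** Distinct vertices $v,w$ are *twins* if $\mathrm{fa}(v)=\mathrm{fa}(w)$. A vertex $w$ of a feedback component $A$ is *dominant* if $\mathrm{fa}(u)\subseteq\mathrm{fa}(w)$ for all $u\in A$.

### 5.1 Contexts as vector fields

Fix $A\subseteq V$, a subset $W\subset A$ and a vertex $w\in A\setminus W$. A *probe* $\xi$ on $W$ assigns to each $u\in W$ a constant row $\xi_u\in\mathbb R^A$, supported on $\mathrm{fa}(u)\cap A$, with

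$$\xi_{uu}=1,\qquad\sum_{k\ne u}|\xi_{uk}|\le\tfrac12.$$

Let $J[\xi]$ be the matrix $(\partial_kF_v)_{v,k\in A}$ with the rows in $W$ replaced by the probe. A *context for $(W,w)$* is a pair $c=(\xi,y)$, where $y$ fixes all coordinates outside $\mathrm{fa}(w)$. Its *field* is the vector field on $\mathbb R^{\mathrm{fa}(w)}$ given by

$$Z_c=\sum_{k\in\mathrm{fa}(w)\cap A}C_k(\cdot,y)\,\partial_k,$$

where $C_k$ is the $(w,k)$ cofactor of $J[\xi]$. Expansion along row $w$ gives

$$\det J[\xi](\cdot,y)=Z_cF_w.\tag{3}$$

Zhang (2026) uses a similar split into a component and a one-hole context for contractive Bellman operators.

**Lemma 5.2 (Slope bound).** For every context, $C_w>0$ and $|C_k|\le\kappa C_w$ for all $k\ne w$.

**Lemma 5.3 (Feedback gives two directions).** Let $A=\{w_1,\dots,w_m\}$ be a feedback component with no dominant vertex, listed in any order, and let $W_i=\{w_1,\dots,w_{i-1}\}$. For each $i$ there is a certificate $R_i$ such that, whenever $R_i[F](x)\ne0$, two contexts for $(W_i,w_i)$ have linearly independent fields at $x_{\mathrm{fa}(w_i)}$.

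### 5.2 Recovering the mechanisms

The *profile* of a graph on $A$ is the list of in-degrees of the vertices of $A$, in nonincreasing order. Parents outside $A$ are counted. Profiles are compared lexicographically.

**Theorem 5.4 (Rigidity of a feedback component).** Let $A$ be a feedback component of $G$ with no twins and no dominant vertex. There is a certificate $\Delta_A$ with the following property. Let $F$ be a model on $G$ that passes $\Delta_A$. Let $F'$ be any model on a graph $G'$ on $V$ whose profile on $A$ is at most that of $G$. If $q_A'=q_A$, then every $v\in A$ has the same parents in both graphs, and $F_v'=F_v$.

The proof starts from a largest family, because all the other rows are thin on its coordinates. Lemma 4.3 recovers both that mechanism and its cofactors. Equality of the cofactors lets us replace the recovered row by a probe in both models. The new row is constant, hence thin, but it keeps the loops through its vertex intact. The argument can then be repeated.

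## 6 Obstructions and the Graphical Criterion

Theorem 5.4 excludes two configurations. This section shows that both exclusions are necessary.

**Proposition 6.1 (Twins).** Suppose that $v,w$ are twins, and write $e_u=\Phi^{-1}(F_u)$. No model in which $\partial_ve_v$ and $\partial_we_w$ lie between two positive constants is identified. Every certificate is passed by such a model.

This is the classical rotational ambiguity of Gaussian noise. A dominant vertex needs a different construction, in which its mechanism absorbs a change made to one of its children.

**Proposition 6.2 (Dominant vertices).** If some feedback component has a dominant vertex, then every certificate is passed by a real-analytic model that is not identified.

**Theorem 6.3 (Generic identification criterion).** A directed graph is generically identifiable if and only if it has no twins and none of its feedback components has a dominant vertex. In particular, every graph without two-cycles is generically identifiable.

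The criterion can be checked in polynomial time, by computing the components and comparing families.

## 7 Extensions

Theorem 5.4 allows the competitor to have a different graph, and its certificate involves finitely many derivatives. Each of these features has a further consequence.

### 7.1 Recovering the graph

**Corollary 7.1 (The true graph is the sparsest).** Let $G$ be strongly connected, with $n\ge2$, no twins and no dominant vertex. Let $p$ come from a model on $G$ that passes $\Delta_V$. Among all directed graphs on $V$ that carry a model with density $p$, the graph $G$ is the unique one of smallest profile.

Hence $p$ alone determines every edge, its direction and every causal effect. By comparison, $\sigma$-separation does not distinguish between any two strongly connected graphs on $V$. Selecting a sparsest representation is a familiar principle for acyclic graphs (Raskutti and Uhler, 2018), where it recovers a Markov equivalence class.

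### 7.2 Neural mechanisms

**Corollary 7.2 (Almost every wide network is identified).** Let $G$ meet the criterion of Theorem 6.3. There is $m_0$ such that the following holds for all $m\ge m_0$. For Lebesgue-almost all weights satisfying $\sum_j|a_{vj}|\,\|b_{vj}\|_1<1$ for every $v$, the functions

$$F_v(x)=\Phi\Big(x_v+\sum_{j=1}^m a_{vj}\tanh\big(\langle b_{vj},x_{\mathrm{fa}(v)}\rangle+c_{vj}\big)\Big)$$

define an identified model.

The competitors here range over all of Definition 3.1 and need not be networks.

## 8 Scope and Limitations

The results assume real-valued variables, independent noise, smooth distribution functions and contraction in the maximum norm. They do not cover hidden confounding inside a loop. They concern uniqueness and provide no estimator or sample complexity. The order of the certificate comes from a dimension count and may be large.

Models with additive noise are allowed as competitors. As true models they fail our certificate, since $F_v=H(x_v-f(x_{\mathrm{pa}(v)}))$ solves the thin equation $\partial_kF_v+(\partial_kf)\,\partial_vF_v=0$. Some exceptional models are unavoidable when $G$ has a two-cycle, because two independent Gaussian variables on that cycle can be rotated. We do not know whether exceptions exist on graphs without two-cycles.

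The negative half of Theorem 6.3 refers to Definition 3.5. For a dominant vertex it shows that no polynomial condition on derivatives guarantees identification. It does not exclude identification under conditions of another kind, such as completeness of an instrument.

## 9 A Minimal Example and Small Graphs

Consider the triangle $1\to2\to3\to1$. Put $q_v=\partial_vF_v$ and $b_v=-\partial_{v-1}F_v$, with indices modulo $3$. Lemma 3.3 gives

$$p=q_1q_2q_3-b_1b_2b_3.$$

Fixing $x_2=y$ yields $p(x_1,y,x_3)=Z_yF_1$, where

$$Z_y=q_2q_3\,\partial_1+b_2b_3\,\partial_3.$$

Each coefficient is a function of $x_1$ times a function of $x_3$, so it is thin. The slope $b_2b_3/(q_2q_3)$ is the gain of the path $1\to2\to3$, and it generically changes with $y$. Two values of $y$ therefore supply the two equations of Lemma 4.3.

The criterion gives the following answers on other small graphs.

| Graph | Obstruction | Generically identifiable |
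|---|---|---|
| Directed cycle of length at least 3 | none | yes |
| $X\rightleftarrows Y$ | twins | no |
| $Z\to X\rightleftarrows Y$ | $X$ is dominant | no |
| $Z_1\to X\rightleftarrows Y\leftarrow Z_2$ | none | yes |
| $1\rightleftarrows2\rightleftarrows3$ | $2$ is dominant | no |
| $1\rightleftarrows2\rightleftarrows3\rightleftarrows4$ | none | yes |

The linear Gaussian model on the last graph has ten parameters, while its precision matrix has only nine entries that can vary. That model is therefore not generically identifiable, although the nonparametric one is.

## Appendix A Proofs

The proofs below follow the numbering of the statements.

### A.1 Proof of Lemma 3.2

The event $f_v(z,U_v)\le t$ implies $f_v(z',U_v)\le t+\kappa\|z-z'\|_\infty$, which gives (1). In (1), take $z_k'=z_k-\varepsilon\,\mathrm{sign}(\partial_kF_v(t,z))$ and let $\varepsilon\downarrow0$. The first-order terms give (2).

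For the converse, let $Q_v(z,u)$ be the unique $t$ with $F_v(t,z)=u$, for $u\in(0,1)$. The implicit function theorem gives $\partial_kQ_v=-\partial_kF_v/\partial_vF_v$. By (2), $Q_v(\cdot,u)$ is $\kappa$-Lipschitz in the maximum norm. Take $f_v=Q_v$ and independent uniform $U_v$. ∎

### A.2 Proof of Lemma 3.3

Fix $x_{V\setminus A}$. By (2), the matrix $(\partial_kF_v)_{v,k\in A}$ is strictly diagonally dominant with positive diagonal, so its determinant $q_A$ is positive. For $u\in(0,1)^A$, the system $F_A(x)=u$ is equivalent to the contractive system $x_v=Q_v(x_{\mathrm{pa}(v)},u_v)$, $v\in A$. Thus $x_A\mapsto F_A(x)$ is a diffeomorphism onto $(0,1)^A$, and $\int q_A\,dx_A=1$.

Let $N_v$ be standard normal variables, independent of each other and of $U$. For $\sigma>0$, let $X_A^\sigma$ solve

$$x_v=f_v(x_{\mathrm{pa}(v)},U_v)+\sigma N_v,\qquad v\in A.$$

The standard stability bound for fixed points of contractions (see, e.g., Zhang, 2026) gives $\|X_A^\sigma-X_A\|_\infty\le\sigma\|N\|_\infty/(1-\kappa)$. Hence $X_A^\sigma\to X_A$ almost surely as $\sigma\to0$.

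Given $U$, the map with components $g_v=(x_v-f_v(x_{\mathrm{pa}(v)},U_v))/\sigma$ is a bi-Lipschitz bijection of $\mathbb R^A$. Its Jacobian determinant exists and is positive almost everywhere. The Lipschitz change-of-variables formula shows that the conditional density of $X_A^\sigma$ is $\det(\partial_k\Phi(g_v))_{v,k\in A}$.

The entries of this matrix are bounded, and row $v$ depends only on $U_v$. By independence, the expected determinant is the determinant of the expected rows. Write $\varphi_\sigma$ for the density of $\sigma N_v$. Then

$$\mathbb E\,\Phi(g_v)=\int F_v(t,x_{\mathrm{pa}(v)})\,\varphi_\sigma(x_v-t)\,dt.$$

By (2), the continuous function $t\mapsto\partial_kF_v(t,x_{\mathrm{pa}(v)})$ has $L^1$ norm at most $1$. Taking weak derivatives and using Fubini's theorem gives, for almost every $x_A$,

$$\mathbb E\,\partial_k\Phi(g_v)=\int\partial_kF_v(t,x_{\mathrm{pa}(v)})\,\varphi_\sigma(x_v-t)\,dt.$$

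The right side tends to $\partial_kF_v(x)$ as $\sigma\to0$. Along a sequence $\sigma\to0$, the densities of $X_A^\sigma$ therefore converge almost everywhere to the probability density $q_A$. By Scheffé's lemma, $q_A$ is the density of $X_A$.

Ordering the components topologically makes the Jacobian block triangular, which gives the product formula. Finally, let $A$ be a component and let $D$ be its set of ancestors, including $A$. Both $D$ and $D\setminus A$ contain the parents of all their members. So $q_D$ and $q_{D\setminus A}$ are the continuous marginal densities of $p$ on these sets, and $q_A=q_D/q_{D\setminus A}$. ∎

### A.3 Proof of Proposition 3.6

Let $r$ be the order of $\Delta$. For each $v$, choose a positive smooth function $\rho_v$ on $\mathbb R^{\mathrm{fa}(v)}$ such that, for all $|\alpha|\le r$,

$$|\rho_vx^\alpha|\le F_v(1-F_v),\qquad\|\nabla(\rho_vx^\alpha)\|_1\le\partial_vF_v.$$

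To construct it, take a locally finite partition of unity $(\chi_j)_{j\ge1}$ with compact supports. Put $\rho_v=\sum_j\varepsilon_j\chi_j$, with $\varepsilon_j>0$ so small that the $j$th term satisfies both bounds with an extra factor $2^{-j}$.

Set $F_v^\theta=F_v+\rho_v\sum_{|\alpha|\le r}\theta_{v,\alpha}x^\alpha$, and suppose that $\|\theta\|_1\le\varepsilon<(1-\kappa)/2$. Then $F_v^\theta$ has limits $0$ and $1$, has positive derivative in $x_v$, and satisfies (2) with constant $(\kappa+\varepsilon)/(1-\varepsilon)<1$. By Lemma 3.2, $F^\theta$ comes from a model.

For fixed $x$, the map $\theta\mapsto(j^rF_v^\theta(x))_v$ is an affine bijection, because $\rho_v>0$. Hence $\Delta[F^\theta](x)$ is a nonzero polynomial in $\theta$, and its zero set is null. Take the union of these null sets over all rational $x$. ∎

### A.4 Proof of Lemma 4.2

Order multi-indices first by total degree and then lexicographically. This order is preserved by addition. Suppose that the coefficients do not all vanish on $O$. Let $\alpha$ be the largest index with $c_\alpha\not\equiv0$ on $O$, and let $O'=\{x\in O:c_\alpha(x)\ne0\}$.

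Apply $\partial^\beta$ to the equation. The result contains $c_\alpha\partial^{\alpha+\beta}h$, and every other derivative of $h$ in it has a smaller index. On $O'$ we can solve for $\partial^{\alpha+\beta}h$. By induction along the order, $j^rh(x)$ is, for $x\in O'$, the value of a rational map of the following arguments:

1. The numbers $\partial^\gamma h(x)$ with $|\gamma|\le r$ and $\gamma_i<\alpha_i$ for some $i$. There are at most $B(r+1)^{d-1}$ of them.
2. The derivatives of order at most $r$ at $x$ of the functions from which $c$ and the coefficients are built. The number of these functions is bounded in terms of $d$ and $B$. Each omits a coordinate, so each contributes at most $(r+1)^{d-1}$ derivatives that can be nonzero.
3. The real coefficients of the polynomials in Definition 4.1. Their number is bounded in terms of $d$ and $B$.

The denominators of this map are powers of $c_\alpha(x)$. For given $d,B,r$, the map depends only on $\alpha$ and on a choice of one omitted coordinate for each function. So only finitely many maps occur.

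Each map has $O_{d,B}(r^{d-1})$ arguments and $\binom{r+d}{d}\ge r^d/d!$ components. Fix $r$, depending only on $d$ and $B$, so large that there are more components than arguments. The components of each map are then algebraically dependent over $\mathbb R$. Let $\Gamma_{d,B}$ be the product of one nonzero polynomial relation for each map.

With this choice, $\Gamma_{d,B}(j^rh)=0$ on the nonempty open set $O'$, contrary to the hypothesis. ∎

### A.5 Proof of Lemma 4.3

Shrink $O$ so that $Z_1,Z_2$ are independent throughout it.

*Step 1: eliminate $h'$.* We look for differential operators $P_i=\sum_{|\alpha|\le d}p_{i,\alpha}\partial^\alpha$, not both zero, with

$$P_1Z_1'=P_2Z_2'.\tag{4}$$

No derivative falls on the $p_{i,\alpha}$, so (4) is a homogeneous linear system at each point. It has $2\binom{2d}{d}$ unknowns and at most $\binom{2d+1}{d}<2\binom{2d}{d}$ equations. Its entries are integer combinations of derivatives of order at most $d$ of the coefficients of $Z_1',Z_2'$.

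Let $\rho$ be the largest rank of this system on $O$, and shrink $O$ so that a fixed $\rho\times\rho$ minor never vanishes. Cramer's rule, applied with one further column, gives a nowhere-zero solution whose entries are zeros or signed minors. These entries are thin, with a bound depending only on $d$ and $B$.

By (4) and the hypothesis,

$$(P_1Z_1-P_2Z_2)h=(P_1Z_1'-P_2Z_2')h'=0\quad\text{on }O.$$

Choose $B^*\ge\max(B,d+1)$, depending only on $d$ and $B$, so that the operator on the left has $B^*$-thin coefficients. Lemma 4.2 gives the operator identity

$$P_1Z_1=P_2Z_2\quad\text{on }O.\tag{5}$$

*Step 2: compare leading terms.* Let $\ell$ be the largest order at which $P_1$ or $P_2$ has a coefficient that is not identically zero on $O$. Shrink $O$ so that this coefficient never vanishes. At a point of $O$, put $\pi_i=\sum_{|\alpha|=\ell}p_{i,\alpha}\lambda^\alpha\in\mathbb R[\lambda_1,\dots,\lambda_d]$. Then $(\pi_1,\pi_2)\neq(0,0)$. Let $z_i,z_i'$ be the linear forms in $\lambda$ with the same coefficients as $Z_i,Z_i'$.

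The terms of order $\ell+1$ in (4) and (5) give

$$\pi_1z_1'=\pi_2z_2',\qquad\pi_1z_1=\pi_2z_2.$$

The polynomial ring is an integral domain, so $z_1z_2'=z_2z_1'$. The form $z_1$ is irreducible and does not divide $z_2$. Hence $z_1'=\mu z_1$ for a real number $\mu$, and then $z_2'=\mu z_2$. Since $Z_1$ never vanishes, $\mu$ is smooth on $O$.

*Step 3: differentiate $\mu$.* Equation (4) now reads $P_1\mu Z_1=P_2\mu Z_2$. Compose (5) on the right with multiplication by $\mu$, use $Z_i\circ\mu=\mu Z_i+(Z_i\mu)$, and subtract. This leaves

$$P_1\circ(Z_1\mu)=P_2\circ(Z_2\mu),$$

where the functions $Z_i\mu$ act by multiplication. The terms of order $\ell$ give $(Z_1\mu)\pi_1=(Z_2\mu)\pi_2$. Together with $\pi_1z_1=\pi_2z_2$, this implies $(Z_2\mu)z_1=(Z_1\mu)z_2$. Since $z_1,z_2$ are independent, $Z_1\mu=Z_2\mu=0$. ∎

### A.6 Proof of Lemma 5.2

The cofactor $C_w$ is a principal minor of a strictly diagonally dominant matrix with positive diagonal, so $C_w>0$. Every row $u\ne w$ of $J[\xi]$ annihilates the vector $(C_k)_{k\in A}$. By (2) and the definition of a probe, $|C_u|\le\kappa\max_k|C_k|$ for $u\ne w$. The maximum is therefore attained at $w$. ∎

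### A.7 Proof of Lemma 5.3

Write $w=w_i$, $\tau_k=C_k/C_w$ and $\beta_{uj}=-J[\xi]_{uj}/J[\xi]_{uu}$. As in A.6,

$$\tau_w=1,\qquad\tau_u=\sum_{j\in\mathrm{pa}(u)\cap A}\beta_{uj}\tau_j\quad(u\ne w).$$

By the Neumann series, $\tau_k$ is the sum, over directed walks in $A$ from $w$ to $k$ that do not return to $w$, of the product of the weights $\beta$ along the walk. Let $J^\circ$ be the matrix with unit diagonal and with entries $-1/(2n)$ on all edges inside $A$. At $J^\circ$ all these weights are positive.

Let $u\in A\setminus\{w\}$. Follow a shortest path from $w$ to $u$, and call its last edge $j\to u$. Then follow a shortest path from $u$ to $w$, stopping at its penultimate vertex $k\in\mathrm{pa}(w)\cap A$. The resulting walk contributes to $\tau_k$ and uses $j\to u$. Hence

$$\frac{\partial\tau_k}{\partial J_{uj}}(J^\circ)\ne0.\tag{6}$$

*Case $i=1$.* Since $w$ is not dominant, there are $u\in A\setminus\{w\}$ and $l\in\mathrm{fa}(u)\setminus\mathrm{fa}(w)$. Take $j,k$ as above and put

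$$R_1=C_w\,\partial_lC_k-C_k\,\partial_lC_w=C_w^2\,\partial_l\tau_k.$$

This is a polynomial in the first and second derivatives of $F$. Evaluate it at a jet with Jacobian $J^\circ$ on $A$ whose only nonzero second derivative is $\partial_l\partial_jF_u$. The only nonzero entry of $\partial_lJ$ is then $(u,j)$, so $R_1\ne0$ by (6). Thus $R_1$ is a certificate.

If $R_1[F](x)\ne0$, then changing $x_l$ changes $\tau_k$. Since $l\notin\mathrm{fa}(w)$, this changes only the context. The two fields have different ratios $C_k/C_w$ at $x_{\mathrm{fa}(w)}$, so they are independent.

*Case $i>1$.* Take $u=w_1$, and $j,k$ as above. Let $\xi^\circ$ consist of the rows of $J^\circ$ in $W_i$, and put

$$R_i=\Big(C_w\frac{\partial C_k}{\partial\xi_{uj}}-C_k\frac{\partial C_w}{\partial\xi_{uj}}\Big)\Big|_{\xi=\xi^\circ}.$$

This is a polynomial in the first derivatives of $F$, possibly constant, and it is nonzero by (6). A small change of $\xi^\circ_{uj}$ still gives a probe. If $R_i[F](x)\ne0$, such a change alters $\tau_k$, which again gives two independent fields. ∎

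### A.8 Proof of Theorem 5.4

List $A$ as $w_1,\dots,w_m$ in nonincreasing order of family size. Put $B=n^2$ and $d_i=|\mathrm{fa}(w_i)|$. Let $B_i^*$ be given by Lemma 4.3 for $(d_i,B)$, and let $r_i$ be the corresponding order from Lemma 4.2. Define

$$\Delta_A=\prod_{i=1}^mR_i\cdot\Gamma_{d_i,B_i^*}\big(j^{r_i}F_{w_i}\big).$$

If $F$ passes $\Delta_A$, then each factor is nonzero on a dense set. Primes refer to the competing model. We prove the following statement by induction on $i=1,\dots,m+1$.

**$H_i$:** Every $u\in W_i$ has $\mathrm{fa}'(u)=\mathrm{fa}(u)$ and $F_u'=F_u$. Moreover, $\det J[\xi]=\det J'[\xi]$ on $\mathbb R^V$ for every probe $\xi$ on $W_i$.

Statement $H_1$ is the hypothesis $q_A=q_A'$, and $H_{m+1}$ implies the theorem. Assume $H_i$. Call the vertices of $A\setminus W_i$ *remaining*, and put $w=w_i$, $S=\mathrm{fa}(w)$ and $d=|S|$.

*Step 1: match the largest families.* Comparing two profiles amounts to comparing multiplicities at the largest in-degree where they differ. The comparison is therefore unchanged when the vertices of $W_i$ are removed from both. It follows that all remaining families of $G'$ have size at most $d$, and that $G'$ has no more remaining vertices with family size $d$ than $G$ has.

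Let $u$ be remaining, with $|\mathrm{fa}(u)|=d$. Since $A$ has no twins, every other remaining family of $G$ omits an element of $\mathrm{fa}(u)$. So the field $Z_c$ of any context $c=(\xi,y)$ for $(W_i,u)$ has $B$-thin coefficients.

Suppose that no remaining family of $G'$ equals $\mathrm{fa}(u)$. Then each of them omits an element of $\mathrm{fa}(u)$, so $\det J'[\xi](\cdot,y)$ is $B$-thin too. By (3) and $H_i$,

$$Z_cF_u=\det J'[\xi](\cdot,y).$$

Lemma 4.2 gives $Z_c=0$, which contradicts Lemma 5.2.

Thus every remaining family of $G$ of size $d$ occurs among the remaining families of $G'$. These families are distinct, so by the count above each occurs exactly once. Let $w'$ be the remaining vertex with $\mathrm{fa}'(w')=S$. Every other remaining family of $G'$ omits an element of $S$.

*Step 2: local proportionality.* For a context $c$, let $Z_c$ be its field for $(W_i,w)$ in the true model, and let $Z_c'$ be its field for $(W_i,w')$ in the competitor. Both are fields on $\mathbb R^S$ with $B$-thin coefficients. By (3) and $H_i$,

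$$Z_cF_w=Z_c'F_{w'}'.\tag{7}$$

Fix $c$ and a nonempty open set $O\subseteq\mathbb R^S$. By Lemma 5.3, two context fields are independent at some point of $O$. Since $Z_c$ is nonzero there, it is independent of at least one of them. Apply Lemma 4.3 to that pair. On a nonempty open subset of $O$ we get $Z_c'=\mu Z_c$ and $Z_c\mu=0$.

By Lemma 5.2, the unique coefficient of largest absolute value is at $w$ for $Z_c$ and at $w'$ for $Z_c'$. Proportionality therefore forces $w'=w$.

The local function $\mu$ then equals $\mu_c=C_w'/C_w$, which is smooth and positive on all of $\mathbb R^S$. Since $O$ was arbitrary, the identities

$$Z_c'=\mu_cZ_c,\qquad Z_c\mu_c=0\tag{8}$$

hold on a dense set. By continuity they hold everywhere.

*Step 3: normalization.* By Lemma 5.2, the smooth field $Z_c/C_w$ is bounded, so its integral curves exist for all time. Let $\gamma$ be one of them. Then

$$\gamma_w(t)=\gamma_w(0)+t,\qquad\|\gamma_{\mathrm{pa}(w)}(t)-\gamma_{\mathrm{pa}(w)}(0)\|_\infty\le\kappa|t|.$$

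For $t\ge0$, inequality (1) gives

$$F_w(\gamma(t))\ge F_w\big(\gamma_w(0)+(1-\kappa^2)t,\ \gamma_{\mathrm{pa}(w)}(0)\big),$$

and for $t\le0$ it gives the reverse inequality. Thus $F_w(\gamma(t))$ tends to $0$ as $t\to-\infty$ and to $1$ as $t\to+\infty$. The same holds for $F_w'$.

By (7) and (8), both $\mu_c$ and $F_w-\mu_cF_w'$ are constant along $\gamma$. The limit $t\to-\infty$ shows that the second constant is $0$. The limit $t\to+\infty$ then shows that $\mu_c=1$. Every point lies on such a curve, so $F_w'=F_w$, and $Z_c'=Z_c$ for every context $c$.

*Step 4: extend the probe.* Let $(\xi,\xi_w)$ be a probe on $W_{i+1}$. The row $\xi_w$ is supported on $S\cap A$, where the cofactors of the two models agree by Step 3. Hence

$$\det J[\xi,\xi_w]=\sum_{k\in S\cap A}\xi_{wk}C_k=\sum_{k\in S\cap A}\xi_{wk}C_k'=\det J'[\xi,\xi_w].$$

This proves $H_{i+1}$. ∎

### A.9 Proof of Proposition 6.1

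Lemma 3.3 can be written as $p=\prod_u\varphi(e_u)\cdot\det(\partial_ke_u)$. Put

$$e_v'=e_v\cos\theta+e_w\sin\theta,\qquad e_w'=-e_v\sin\theta+e_w\cos\theta,$$

and leave the other $e_u$ unchanged. Both new functions depend only on the common family of $v$ and $w$. The rotation preserves the product of normal densities and the determinant.

Suppose that $\partial_ve_v$ and $\partial_we_w$ lie in $[c_1,c_2]$, with $c_1>0$. Inequality (2) also holds for the $e_u$, so $\|\nabla e_v\|_1$ and $\|\nabla e_w\|_1$ are at most $2c_2$. For small $\theta>0$,

$$\partial_ve_v'\ge\cos\theta\,\partial_ve_v-2c_2\sin\theta,\qquad\sum_{k\ne v}|\partial_ke_v'|\le\kappa\cos\theta\,\partial_ve_v+2c_2\sin\theta.$$

So $\partial_ve_v'$ is bounded below by a positive constant, and (2) holds with a constant below $1$. The same is true for $w$. By Lemma 3.2, $F'=\Phi(e')$ comes from a model, and this model has density $p$. It differs from $F$ because $\nabla e_v$ and $\nabla e_w$ are independent.

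Now let $\Delta$ be a certificate of order $r$. Consider

$$e_u=x_u+P_u(x_{\mathrm{fa}(u)})\exp\big(-\|x_{\mathrm{fa}(u)}\|_2^2\big),\qquad F_u=\Phi(e_u),\tag{9}$$

where each $P_u$ is a polynomial of degree at most $r$ with small coefficients. These are real-analytic models with the required derivative bounds. Their jets of order $r$ at the origin fill an open set, so $\Delta[F](0)\ne0$ for some choice. By analyticity, that model passes $\Delta$. ∎

### A.10 Proof of Proposition 6.2

Let $w$ be dominant in $A$, let $v\in A$ be a child of $w$, and put $S=\mathrm{fa}(w)$. Then $S\supseteq A$. Let $\Delta$ have order $r$.

*Construction.* For all $u\ne w$, define $e_u$ and $F_u$ by (9). With $a=4/5$ and $b=3/5$, put

$$s=e_v,\qquad t=ax_v+bx_w,\qquad\eta=\frac{t-as}{b},\qquad\eta'=\frac{at-s}{b},$$

$$\zeta=\big((e_u)_{u\in A\setminus\{v,w\}},\ x_{S\setminus A}\big).$$

Since $w$ is dominant, these are all functions of $x_S$. The pair $(t,\eta')$ is a rotation of $(s,\eta)$, so $\varphi(s)\varphi(\eta)=\varphi(t)\varphi(\eta')$. When the $P_u$ are small, the map $x_S\mapsto(s,\eta,\zeta)$ and its derivative are uniformly close to the identity. In particular, $(s,t,\zeta)$ are local coordinates at every point.

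Let $P$ be a polynomial of degree at most $r+1$ with small coefficients, and set

$$H(s,t,\zeta)=P(s,t,\zeta)\exp\big(-s^2-\eta^2-\|\zeta\|_2^2\big).$$

Taking partial derivatives in the coordinates $(s,t,\zeta)$, define

$$F_w=\Phi(\eta)+\frac{\partial_sH}{\varphi(s)},\qquad F_v'=\Phi(t),\qquad F_w'=\Phi(\eta')-\frac{\partial_tH}{\varphi(t)}.$$

Put $F_u'=F_u$ for $u\notin\{v,w\}$. Each function is real analytic and depends only on the family of its vertex. For small $P_v$ we have $F_v'\ne F_v$.

*Both collections are models.* Write $F_w=\Phi(\eta)+\varphi(\eta)g$. The function $g$ is a polynomial times $\exp(-(s^2+\eta^2)/2-\|\zeta\|_2^2)$. So $g$, $\eta g$ and $\nabla g$ are uniformly small when $P$ is small. We have

$$\nabla F_w=\varphi(\eta)\big(\nabla\eta+\nabla g-\eta g\,\nabla\eta\big),$$

so $\nabla F_w/\varphi(\eta)$ is uniformly close to the gradient of $x_w$. In the same way, $\nabla F_w'/\varphi(\eta')$ is uniformly close to the gradient of $ax_w-bx_v$. Also $\nabla F_v'/\varphi(t)$ is the gradient of $ax_v+bx_w$.

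Since $b/a=3/4$, the diagonal derivatives are positive and (2) holds with $\kappa=4/5$ for all sufficiently small coefficients. As $x_w\to\pm\infty$, both $\eta$ and $\eta'$ tend to $\pm\infty$ and the correction terms vanish. Thus all the functions have the required limits, and Lemma 3.2 applies.

*The densities agree.* At fixed $\zeta$,

$$\det\frac{\partial(F_v,F_w)}{\partial(s,t)}=\frac{\varphi(s)\varphi(\eta)}b+\partial_s\partial_tH=\frac{\varphi(t)\varphi(\eta')}b+\partial_s\partial_tH=\det\frac{\partial(F_v',F_w')}{\partial(s,t)}.$$

The other $F_u$ with $u\in A$ are common to both models and depend only on $\zeta$. The chain rule, with $x_{S\setminus A}$ held fixed, gives $q_A=q_A'$. The other components are unchanged, so $p=p'$ by Lemma 3.3.

*The certificate is passed.* The jets of $(F_u)_{u\ne w}$ at the origin fill an open set. Choose small $P_u$ such that $\Delta$, with these jets substituted, is a nonzero polynomial in the jet of $F_w$.

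As $P$ varies, $H$ realizes every jet of order $r+1$ at the point corresponding to $x=0$. Hence $P\mapsto j^rF_w(0)$ is an affine surjection, and $\Delta[F](0)$ is a nonzero polynomial in the coefficients of $P$. Choose small coefficients at which it does not vanish. By analyticity, $F$ passes $\Delta$. ∎

### A.11 Proof of Theorem 6.3

Propositions 6.1 and 6.2 prove necessity.

For sufficiency, let $\Delta$ be the product of the $\Delta_A$ over all feedback components. Let $F$ pass $\Delta$, and let $F'$ be a model on $G$ with the same density. Lemma 3.3 gives $q_A=q_A'$ for every strongly connected component $A$. On a feedback component, Theorem 5.4 with $G'=G$ gives $F_v=F_v'$ for all $v\in A$. On a singleton component $\{v\}$ we have $\partial_vF_v=\partial_vF_v'$, and integration in $x_v$ gives the same conclusion.

Twins are parents of each other. A dominant vertex has a child in its component, and this child is also one of its parents. So each obstruction contains a two-cycle. ∎

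### A.12 Proof of Corollary 7.1

Suppose that $G'$ carries a model with density $p$ and has profile at most that of $G$. Theorem 5.4 with $A=V$ gives $G'=G$. ∎

### A.13 Proof of Corollary 7.2

Let $L_v=\sum_j|a_{vj}|\,\|b_{vj}\|_1<1$, and let $\ell_v\le L_v$ be the part of this sum that comes from coordinate $v$. The argument of $\Phi$ has derivative at least $1-\ell_v$ in $x_v$. Its other derivatives have absolute sum at most $L_v-\ell_v\le L_v(1-\ell_v)$. By Lemma 3.2, the weights define a model.

Let $\Delta$ be the certificate from A.11, let $r$ be its order, and put $m_0=\binom{r+n}{n}$. Choose $c$ such that $\tanh^{(l)}(c)\ne0$ for $0\le l\le r$. The jet of $\tanh(\langle b,x\rangle+c)$ at the origin is $\big(b^\alpha\tanh^{(|\alpha|)}(c)\big)_{|\alpha|\le r}$. Monomials are linearly independent, so these vectors span the jet space as $b$ varies.

With $m\ge m_0$ units and unrestricted weights, the argument of $\Phi$ therefore realizes every jet at the origin. The jets of $F$ then fill an open set. Hence $\Delta[F](0)$ is a real-analytic function of the weights that is not identically zero, and its zero set is Lebesgue-null. For every admissible choice of weights outside this set, the real-analytic model $F$ passes $\Delta$ and is identified. ∎
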